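\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Online Learning with a Third Opinion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster predicts a sequence of choices with the help of $n$ experts, the best of which makes at most $b$ mistakes. He sees all the advice after each round, but may ask only a few experts before predicting. We show that three experts suffice and two do not. For any number of choices, asking three experts achieves the unrestricted minimax loss up to an additive constant when $b=O(\log n)$, and also when $n$ is fixed. It achieves the minimax regret up to a factor $1+o(1)$ whenever $n+b\to\infty$. Asking two experts is exactly as good as asking one. For binary prediction with a perfect expert, the loss $\log_4 n$ requires $3/\ln 2-2\approx2.328$ opinions per round on average, and this many are enough.
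\end{abstract}

\section{Introduction}

Consider a forecaster who must announce every morning whether it will rain. He has $n$ experts on call, but time for only a few calls. In the evening he learns the weather and reads what each expert had predicted. He knows that the best expert will be wrong at most $b$ times in total. How many calls a day does he need in order to do as well as a forecaster who calls everybody?

Without the limit on calls, this is the classical problem of prediction with expert advice under a mistake budget \cite{LW94,Vovk90,CFHW96,CFHHSW97}. Br\^anzei and Peres \cite{BP18} showed that for any number of choices the minimax loss is $(1+o(1))\log_4n$ when $b=o(\log n)$, and they computed it exactly for $b=0$. For binary prediction, Abernethy, Langford and Warmuth \cite{ALW06} determined the loss up to an additive constant when $n$ is large enough in terms of $b$. Filmus, Hanneke, Mehalel and Moran \cite{FHMM23} proved the upper bound $D/2+O(\sqrt D)$ for all $n\ge2$ and $b$, where
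\begin{equation}\label{eq:D}
D=D(n,b)=\max\Big\{t:\ n\sum_{j\le b}\binom tj\ge2^t\Big\}
\end{equation}
is the binomial weights bound of \cite{CFHW96}. All these forecasters count the votes of all the experts.

Our question comes from two algorithms for $b=0$ that are contrasted in the introduction of \cite{BP18}; see also \cite[Chapter 18]{KP17}. The first follows a random expert among those that have not erred. It needs one opinion per round and loses about $\ln n$. The second sides with a majority of relative size $x$ with probability $1+\log_4x$. It uses every opinion and loses at most $\log_4n\approx0.72\ln n$. One might expect the constant to improve gradually as $x$ is estimated from larger samples. In fact the entire improvement occurs between two opinions and three, and this holds for every range of $b$.

\subsection{Our Results}

There are $d\ge2$ choices. In each round the adversary fixes the correct choice and the advice of the experts. The forecaster asks at most $q$ experts, chosen adaptively and possibly at random, and predicts. Then the correct choice and all the advice are revealed. Let $\ell_q(n,b)$ be the minimax expected number of mistakes over all finite sequences on which some expert errs at most $b$ times. Thus $\ell(n,b):=\ell_n(n,b)$ is the loss studied in \cite{BP18}. Unless stated otherwise, the results hold for every $d$, with constants independent of $d$.

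\begin{theorem}[Three Opinions Suffice]\label{thm:main}
There is an absolute constant $C$, and for every $n\ge2$ a constant $C_n$, such that for all $b\ge0$,
$$
\ell_3(n,b)-\ell(n,b)\le\min\Big\{C\Big(1+\sqrt{b/\ln n}\Big),\ C_n\Big\}.
$$
Consequently the ratio of regrets $\dfrac{\ell_3(n,b)-b}{\ell(n,b)-b}$ tends to $1$ as $n+b\to\infty$.
\end{theorem}

The first bound comes from an explicit forecaster with loss $D/2+O(1+\sqrt{b/\ln n})$. As $n$ grows, this improves on the bound of \cite{FHMM23} quoted above, although only three experts are asked. For the second bound we have no formula for $\ell$ to aim at, and we convert the optimal value function itself into a strategy. We do not know whether $C_n$ can be taken independent of $n$.

\begin{theorem}[Two Opinions Do Not]\label{thm:two}
Let $n\ge2$, and let $\Gamma_1,\dots,\Gamma_n$ be independent Gamma variables with shape $b+1$ and rate $1$. Then
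$$\ell_2(n,b)=\ell_1(n,b)=\EE\max_i\Gamma_i-1 .$$
\end{theorem}

The formula for $\ell_1$ is essentially the solution of the hedge game by Abernethy, Warmuth and Yellin \cite{AWY08}. What we add is that their adversary also defeats a second opinion.

The upper bounds of \cite{BP18} are all obtained by choosing $c$ in the bound of the next theorem. A very simple forecaster attains it.

\begin{theorem}[Simple Algorithm]\label{thm:simple}
For every $c>1$, a forecaster who samples at most three experts from exponential weights has expected loss at most $\log_\gamma(nc^b)$, where $\gamma=\big(\frac{2c}{c+1}\big)^2$. For $b=0$, the choice $c=\infty$ gives loss at most $\log_4n$.
\end{theorem}

So when $b=o(\log n)$, the third opinion lowers the loss from about $\ln n$ to about $\log_4n$. When $b\to\infty$ and then $n\to\infty$, it lowers the regret from $(1+o(1))\sqrt{2b\ln n}$ to at most $(1+o(1))\sqrt{b\ln n}$.

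Finally, we look more closely at a perfect expert. The additive constant in Theorem~\ref{thm:main} cannot be removed by asking any fixed number of experts.

\begin{theorem}[Perfect Expert]\label{thm:perfect}
If $n=2^k$, then $\ell_3(n,0)=\ell(n,0)$. If $n=3\cdot2^k$ and $1\le q\le n/3$, then $\ell_q(n,0)\ge\ell(n,0)+22^{-q}/4$.
\end{theorem}

\begin{theorem}[Average Number of Opinions]\label{thm:average}
Let $d=2$, $b=0$ and $q^*=3/\ln2-2$. Consider forecasters who ask at most $\bar q$ experts in expectation in each round, whatever the history and the advice. If $\bar q\ge q^*$, one of them has loss at most $\log_4n$. If $\bar q<q^*$, there is $\delta>0$ such that for all large $n$ each of them has worst case loss at least $(1+\delta)\log_4n$.
\end{theorem}

The number three can be explained as follows. To first order, a potential function tells the forecaster to follow an expert drawn from its gradient. This rule has degree one in the advice. The slack in the optimality inequality is governed by the Hessian and has degree two. The forecaster must hand this slack to the appropriate side, and doing so multiplies it by a linear function. The result is a cubic, which can be realized by asking three experts. Section~\ref{sec:abstract} makes this precise.

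\subsection{Further Related Work}

The closest results that we know of concern sparse predictors. Hanneke, Livni and Moran \cite{HLM21} showed that sparse majority votes achieve the optimal mistake bound of a concept class up to a constant factor. Saad and Blanchard \cite{SB22} separate, as we do, the number of experts used for predicting from the number observed afterwards. They obtain constant regret for exp-concave losses by averaging two experts. Limits on the advice observed are studied in \cite{SBCA14}. Forecasters who follow a single expert are called proper; see \cite{FHMM23} for their suboptimality and \cite{CM26} for general concept classes.

A majority of three classifiers is also optimal, up to a constant factor, in PAC learning \cite{AHLZ24,RZ26}. The rule in Example~\ref{ex:third} is a weighted form of the 3-majority update from consensus dynamics \cite{BCN14}. For fixed $n$ and a long horizon, prediction with expert advice is governed by a nonlinear PDE \cite{DK19}, which has been solved explicitly for a few small $n$ (see, e.g., \cite{CD26}). Section~\ref{sec:fixed} borrows from Krylov \cite{Kry97} the idea of smoothing a value function by averaging its translates, which preserves its linear optimality inequalities.

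\section{Preliminaries}

We write $m=b+1$, $\one_E$ for the indicator vector of $E\subseteq[n]$, and $\one=\one_{[n]}$. For numbers $p_i$ we write $p(E)=\sum_{i\in E}p_i$.

\begin{definition}[State]
The \emph{state} is the vector $x\in\mathbb Z^n$, where $x_i$ is $m$ minus the number of mistakes of expert $i$. Expert $i$ is \emph{alive} if $x_i\ge1$. A state is \emph{live} if some expert is alive, and \emph{dead} otherwise. The \emph{error set} $E$ of a round consists of the experts who err in it, so the next state is $x-\one_E$.
\end{definition}

\begin{definition}[Poll]
A \emph{$q$-poll} is a randomized procedure that asks at most $q$ experts, one after another, and outputs a choice.
\end{definition}

\begin{example}[Third Opinion]\label{ex:third}
Let $\pi$ and $p$ be distributions on the experts. Ask two experts drawn independently from $\pi$. If they agree, follow them. Otherwise follow a third expert, drawn independently from $p$. Put $z=1-2\pi(E)$ and $z'=1-2p(E)$. For any $d$, the probability of a mistake is at most
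\begin{equation}\label{eq:third}
\pi(E)^2+2\pi(E)(1-\pi(E))\,p(E)=\pi(E)-\tfrac14(1-z^2)z' .
\end{equation}
\end{example}

All our upper bounds use the next lemma, which follows by summing over the rounds. It also applies to adaptive adversaries.

\begin{lemma}\label{lem:potential}
Let $\Phi$ be a function on live states that is bounded below by $\Phi_0$. Suppose that at each live state $x$ there is a $q$-poll that errs with probability at most $\Phi(x)-\Phi(x-\one_E)$ whenever the error set is $E$ and $x-\one_E$ is live. Then $\ell_q(n,b)\le\Phi(m\one)-\Phi_0$.
\end{lemma}

\section{Properties of the Optimal Loss}

We compare our forecasters with adversaries of the kind used in \cite{BP18,FHMM23}. In each round a \emph{fair adversary} selects a set $S$, depending on the past. It lets $S$ advise choice $1$ and $S^c$ advise choice $2$, and decides between these choices by a fair coin. Let $\tau$ be the first time the state is dead. Define $V(x)=\frac12\max\EE\tau$ for live $x$, where the maximum is over fair adversaries started at $x$. It is attained, since only the positive parts of the $x_i$ matter and so there are finitely many states. For dead $x$ set $V(x)=\max_ix_i$. Finally, let $r(k)=V(k\one)-k$ for $k\ge0$.

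\begin{lemma}\label{lem:fair}
From a live state $x$, every forecaster can be forced to make $V(x)-1$ mistakes in expectation. In particular, $\ell(n,b)\ge b+r(m)$.
\end{lemma}
\begin{proof}
Against a fair adversary, the forecaster makes $\EE\tau/2$ mistakes on average in rounds $1,\dots,\tau$. Deleting round $\tau$ leaves a legal sequence and removes at most one mistake.
\end{proof}

\begin{lemma}\label{lem:V}
The function $V$ has the following properties.
\begin{description}
\item[(a)] $V$ is nondecreasing and $V(x)\ge\max_ix_i$.
\item[(b)] $2V(x)\ge1+V(x-\one_S)+V(x-\one_{S^c})$ for all live $x$ and all $S$.
\item[(c)] For each $x$ there is a probability vector $p$ such that $V(x+h)\ge V(x)+\langle p,h\rangle$ for all integer vectors $h\ge0$.
\item[(d)] $r$ is nondecreasing, $0\le r(k)\le\sqrt{nk}$, and $V(x+k\one)\le V(x)+k+r(k)$.
\end{description}
\end{lemma}
\begin{proof}
Under any fair adversary, the errors of a given expert are independent fair coins. So an expert with $x_i=k\ge1$ has a lifetime distributed as $\tau_k$, the number of tosses needed to see $k$ heads. This has mean $2k$ and variance $2k$. Since $\tau$ is the largest lifetime, we get (a) and $r(k)\le\frac12\sqrt{2nk}$. For (b), play $S$ and then continue optimally.

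For (c) with $x$ live, run an optimal adversary from $x$, and let $p$ be the law of an expert $I$ who dies at time $\tau$. If the same moves are played from $x+h$, then $I$ lives for $2h_I$ more rounds on average. For dead $x$, let $p$ select a largest coordinate and use (a). Taking $h=\one$ shows that $r$ is nondecreasing.

For the last inequality, let $x$ be live and start from $x+k\one$. It takes at most $2V(x)$ rounds on average to reach a state $\le k\one$, and at most $2V(k\one)$ more to finish. For dead $x$, use $x+k\one\le(\max_ix_i+k)\one$ and the monotonicity of $V$ and $r$.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We use the potential and the adversary of \cite{AWY08}. Take $n$ independent Poisson processes of rate one. Let $\Gamma_i(k)$ be the $k$-th point of process $i$, or $0$ if $k\le0$, and put $\Psi(x)=\EE\max_i\Gamma_i(x_i)$. For live $x$, conditioning on the first point gives
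\begin{equation}\label{eq:poisson}
\Psi(x)=\frac1n+\frac1n\sum_i\Psi(x-\one_{\{i\}}).
\end{equation}
So the numbers $p_i=\Psi(x)-\Psi(x-\one_{\{i\}})$ form a probability vector. Lowering one entry changes a maximum only if that entry is the unique largest one. Hence $p(E)\le\Psi(x)-\Psi(x-\one_E)$. Following an expert drawn from $p$ gives $\ell_1\le\Psi(m\one)-1$ by Lemma~\ref{lem:potential}.

For the lower bound, let the correct choice be uniform in $\{1,2\}$, and let a single uniformly random expert advise the other choice. Consider a deterministic $2$-poll that asks $j$ and, on hearing $a$, asks $k_a\ne j$. The events ``$a$ is wrong and $j$ errs'' and ``$a$ is right and $k_a$ errs'' each have probability $1/(2n)$ and produce the same answers. The poll fails on one of them. Summing over $a$ shows that every $2$-poll errs with probability at least $1/n$. By \eqref{eq:poisson}, this is the expected drop of $\Psi$.

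Continue until one expert $i$ is alive, at which time $\Psi(x)=x_i$. Lemma~\ref{lem:fair} then forces $x_i-1$ further mistakes. Thus $\ell_2\ge\Psi(m\one)-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perfect}]
By \cite{BP18}, $\ell(j,0)=\frac12(k-1+j/2^k)$ for $2^k\le j\le2^{k+1}$. The first statement thus follows from Theorem~\ref{thm:simple}, proved in Section~\ref{sec:simple}.

Let $n=3\cdot2^k$. Then $\ell(n,0)-\ell(j,0)=\frac54-\frac{3j}{2n}$ for $n/3\le j\le2n/3$. Take a forecaster who asks at most $q$ experts and has loss at most $\ell(n,0)+\delta$. In the first round, let a uniformly random set of $j$ experts advise $1$ and the others advise $2$. Let $P(j)$ be the probability that he predicts $1$. The probability of reaching a leaf of a decision tree is proportional to a product of falling factorials in $j$ and $n-j$. So $P$ is a polynomial of degree at most $q$, as in \cite{MP69}.

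Put $Q(j)=P(j)-\frac{3j}{2n}+\frac14$. Considering both outcomes of the round gives $|Q(j)|\le\delta$ for the integers $j\in[n/3,2n/3]$. On the other hand, $Q(0)\ge1/4$. Interpolate at $q+1$ of these integers with spacing $h=\lfloor n/(3q)\rfloor\ge n/(6q)$. Lagrange's formula gives
$$
\frac14\le\delta\sum_{i=0}^q\frac{(2n/3)^q}{h^q\,i!\,(q-i)!}\le\delta\,\frac{(8q)^q}{q!}\le22^q\delta .\qedhere
$$
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:average}]
Fix $\theta>0$ and put $\alpha=\tanh\theta$. In each round let the correct choice $Y$ be uniform in $\{\pm1\}$, and let each expert independently advise $Y$ with probability $(1+\alpha)/2$. Let $X$ be the sum of the answers of the distinct experts asked. The conditional mean of $Y$ given the answers is $\tanh(\theta X)$. By Wald's identity,
$$\EE\big[|X|\tanh(\theta|X|)\big]=\EE[XY]\le\alpha\bar q.$$
Moreover, $(3-j)\tanh(\theta j)\le2\alpha$ for every integer $j\ge0$. Hence $3\,\EE\tanh(\theta|X|)\le\alpha(2+\bar q)$, and the forecaster errs with probability at least $\frac12\big(1-\alpha(2+\bar q)/3\big)$.

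Play $T=\lfloor(\ln n-\ln\ln n)/\ln\frac2{1+\alpha}\rfloor$ rounds, letting the forecaster guess without asking if no perfect expert remains. The probability that none remains at the end is at most $1/n$, so such sequences contribute at most $T/n$ to the loss. The worst case loss on legal sequences is therefore at least
$$
(1-o(1))\,\frac{1-\alpha(2+\bar q)/3}{1-\log_2(1+\alpha)}\,\log_4n .
$$
If $\bar q<q^*$, then $(2+\bar q)/3<1/\ln2$, and the fraction exceeds $1$ for small $\alpha$.
\end{proof}

\section{Abstract Theorem}\label{sec:abstract}

In this section we show that every sufficiently smooth potential with a little slack can be played with three opinions. The function $G(E)$ below stands for the drop of the potential when the error set is $E$. The hypotheses involve only splits into two parts, but the conclusion holds for any number of choices.

\begin{theorem}[Abstract Theorem]\label{thm:abstract}
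For all $n$ and $K$ there is $A_0$ such that the following holds for $\sigma\ge A_0$. Let
$$G(E)=\sum_{\emptyset\ne I\subseteq E}g_I,\qquad Y(E)=G(E)+G(E^c)-1,\qquad\varepsilon=Y(\emptyset).$$
Suppose that $0<\varepsilon\le K\sigma^{-1/2}$, that $g_i:=g_{\{i\}}>0$ for all $i$, and that $G$ satisfies
\begin{enumerate}
\item Smoothness: $|g_I|\le K\sigma^{2-|I|}\min\{\varepsilon,g_i/\sigma\}$ whenever $|I|\ge2$ and $i\in I$.
\item Slack: $A_0\sigma^{-2}\varepsilon\le Y(E)\le(1+K\sigma^{-1/2})\,\varepsilon$ for all $E$.
\end{enumerate}
Then there is a $3$-poll that errs with probability at most $G(E)$ whenever the error set is $E$.
\end{theorem}

\begin{proof}
Implied constants depend only on $n$ and $K$, and $o(\cdot)$ refers to $\sigma\to\infty$. Put $\mu_i=\min\{\varepsilon,g_i\}$. Write $g_{ijk}=g_{\{i,j,k\}}$ for distinct indices, and $g_{ijk}=0$ otherwise.

\medskip\noindent\emph{Truncation.}
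Let $P$ be the part of $G$ with $|I|\le3$, and put $Z(E)=P(E)+P(E^c)-1$. By smoothness,
\begin{equation}\label{eq:trunc}
|G(E)-P(E)|=O(\sigma^{-2}\mu(E)).
\end{equation}
So for large $A_0$ we have $\frac12A_0\sigma^{-2}\varepsilon\le Z(E)\le(1+o(1))\varepsilon$, and $\varepsilon':=Z(\emptyset)=(1+o(1))\varepsilon$. For $j\ne k$ define
$$h_{jk}=g_{\{j,k\}}+\frac12\sum_ig_{ijk}=O\big(\min\{g_j,g_k\}/\sigma\big),$$
and for disjoint sets put $h(S,B)=\sum_{j\in S,k\in B}h_{jk}$. A triple that is split by $E$ contains exactly two split pairs. Hence $Z(E)=\varepsilon'-h(E,E^c)$. It follows that for disjoint $S$ and $B$,
\begin{equation}\label{eq:cross}
h(S,B)=\tfrac12\big(\varepsilon'-Z(S)-Z(B)+Z(S\cup B)\big)\le(1+o(1))\varepsilon .
\end{equation}

\medskip\noindent\emph{The target cubic.}
Since $\sum_ig_i=1+O(\varepsilon)$, some expert $i^*$ has $g_{i^*}\ge1/(2n)$. Let $\pi_i=\mu_i/(2n\varepsilon)$ for $i\ne i^*$, and give $i^*$ the remaining probability. Then for all $i$,
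\begin{equation}\label{eq:pi}
\mu_i/(2n)\le\varepsilon\pi_i\le g_i/2 .
\end{equation}
We aim for the error probability $\phi(E)=P(E)-\pi(E)Z(E)$.

Let $s_i=1$ for $i\in E$ and $s_i=-1$ otherwise. Separating the even and odd parts of $P$ gives
$$
P=\frac{1+Z}2+\frac12\sum_ia_is_i+\frac18\sum_{i<j<k}g_{ijk}s_is_js_k,\qquad a_i=(1+O(1/\sigma))\,g_i .
$$
Put $\chi_{ijk}=\frac14s_i(1-s_js_k)$ and $t_{ijk}=\pi_ih_{jk}-g_{ijk}/6$. Substitute $\pi(E)=\frac12+\frac12\sum_i\pi_is_i$ and $Z=\varepsilon'-\frac12\sum_{j<k}h_{jk}(1-s_js_k)$. Also replace $s_is_js_k$ by $s_i-4\chi_{ijk}$, averaged over the three choices of the first index. This yields
$$
\phi(E)=\frac12+\frac12\sum_i\alpha_is_i+\sum_i\sum_{j<k}t_{ijk}\chi_{ijk},\qquad
\alpha_i=(1+O(1/\sigma))\,g_i-\varepsilon'\pi_i\ge g_i/3 .
$$
Since $\phi(\emptyset)=0$, we have $\sum_i\alpha_i=1$. So the first two terms add up to $\alpha(E)$.

\medskip\noindent\emph{The poll.}
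For each $i$ and each pair $j<k$, with probability $|t_{ijk}|$ ask $i,j,k$ and predict as follows.
\begin{itemize}
\item If $j$ and $k$ disagree and $i$ agrees with one of them, follow that one when $t_{ijk}>0$ and the other one when $t_{ijk}<0$.
\item Otherwise follow $j$ or $k$ according to a fair coin.
\end{itemize}
For each $j$, with probability $\alpha_j-\frac12\sum_i\sum_{k\ne j}|t_{ijk}|$ simply follow $j$. These probabilities are nonnegative because $t_{ijk}=O(g_j/\sigma)$, and the total probability is one.

The rule for $(i,j,k)$ errs with probability $\frac12|E\cap\{j,k\}|+\operatorname{sgn}(t_{ijk})\chi_{ijk}$, with one exception. If exactly one of $j,k$ is right and $i$ advises a third choice, then the rule errs with probability $1/2$, although $\chi_{ijk}=1/2$. Let $S=E^c$, and let $\sum'$ range over $j\in S$ and over $i,k\in E$ with different advice. The poll therefore errs with probability
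$$\mathrm{err}=\phi(E)-\frac12\sum\nolimits't_{ijk}.$$

\medskip\noindent\emph{Comparison with $G$.}
We may assume $E\ne\emptyset$. Divide $E$ into groups $B$ according to the advice given. Then $\sum'\pi_ih_{jk}=\sum_B\pi(B)h(S,E\setminus B)$, and $h(S,E\setminus B)=\varepsilon'-Z(E)-h(S,B)$. Hence
\begin{equation}\label{eq:compare}
P(E)-\mathrm{err}=\frac12\pi(E)Z(E)+\frac12\sum_B\pi(B)\big(\varepsilon'-h(S,B)\big)-\frac1{12}\sum\nolimits'g_{ijk}.
\end{equation}
By \eqref{eq:pi}, the first term is at least $A_0\sigma^{-2}\mu(E)/(8n)$. This covers the error \eqref{eq:trunc} when $A_0$ is large. It remains to show that the rest of \eqref{eq:compare} is nonnegative.

Let $B^*$ be a group maximizing $h(S,B)$, and put $R=E\setminus B^*$. For any other group, \eqref{eq:cross} gives $2h(S,B)\le h(S,B\cup B^*)\le(1+o(1))\varepsilon$. So these groups contribute at least $\varepsilon\pi(R)/6\ge\mu(R)/(12n)$.

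The quantity $\varepsilon'-h(S,B^*)$ is at least $-o(\varepsilon)$ by \eqref{eq:cross}. It also equals $Z(E)+h(S,R)$, which is at least $-O(\sum_{i\in R}g_i/\sigma)$. Since $\min\{\varepsilon,\sum_{i\in R}g_i\}\le\mu(R)$, it is at least $-o(\mu(R))$. Finally, every term of $\sum'$ has $i\in R$ or $k\in R$, so $\sum'g_{ijk}=O(\mu(R)/\sigma)$. For large $\sigma$ the contribution $\mu(R)/(12n)$ covers both losses.
\end{proof}

\section{Algorithms and Upper Bounds}

\subsection{Exponential Weights}\label{sec:simple}

\begin{tcolorbox}
\textsc{Forecasting with a Third Opinion}

\smallskip
\textbf{Input:} $c\in(1,\infty]$. Set $a=\frac{c-1}{c+1}\in(0,1]$ and $\lambda=\frac{2a}{\ln(1+a)}-2$.

\smallskip
$\triangleright$ Give weight $c^{-j}$ to each expert with $j$ mistakes. Let $\pi$ be proportional to the weights.

$\triangleright$ With probability $1-\lambda$, follow one expert drawn from $\pi$.

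$\triangleright$ Otherwise ask two experts drawn from $\pi$. Follow them if they agree, and follow a third one drawn from $\pi$ if they do not.
\end{tcolorbox}

\begin{proof}[Proof of Theorem \ref{thm:simple} and of the upper bound in Theorem \ref{thm:average}]
Since $a\ln2\le\ln(1+a)\le a$, we have $0\le\lambda\le2/\ln2-2<1$. We use the potential of \cite{BP18}, namely $\log_\gamma$ of the total weight, where $\gamma=(1+a)^2$.

Let $z=1-2\pi(E)$. The total weight is multiplied by $(1+az)/(1+a)$, so the potential drops by $\frac12-\frac{\ln(1+az)}{2\ln(1+a)}$. By \eqref{eq:third}, the error probability is at most $\frac12-\frac z2-\frac\lambda4(z-z^3)$. With $J(z)=az-\ln(1+az)$, the drop is at least this large exactly when $J(z)\ge z^3J(1)$. This holds because $z\le1$:
$$J(z)=z^2\int_0^1\frac{a^2t}{1+azt}\,dt\ge z^2J(1)\ge z^3J(1).$$
The total weight starts at $n$ and stays at least $c^{-b}$, which proves Theorem~\ref{thm:simple}.

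When $d=2$, two samples disagree with probability at most $1/2$. So for $a=1$ the expected number of experts asked is at most $1+3\lambda/2=3/\ln2-2$.
\end{proof}

\subsection{Many Experts}

To reach an additive constant we replace exponential weights by integrated binomial weights. The resulting bound is a quadratic variant of the Lai--Robbins bound on an expected maximum \cite{LR76}. Recall that $\tau_k$ is the number of fair tosses needed to see $k$ heads.

\begin{lemma}\label{lem:binomial}
For every real $t$, we have $\ell_3(n,b)\le\frac t2+\frac12\sqrt{n\,\EE(\tau_m-t)_+^2}-1$.
\end{lemma}
\begin{proof}
Fix $\kappa>0$, and ignore the experts that are not alive. Put
$$f_i(t)=\kappa\,\PP(\tau_{x_i}>t),\qquad F_i(t)=\int_t^\infty f_i,\qquad f=\sum_if_i,\qquad F=\sum_iF_i,$$
and define
$$\Phi(x)=\frac12\min_t\Big\{t+\int_t^\infty F\Big\}=\min_t\Big\{\frac t2+\frac\kappa4\sum_i\EE(\tau_{x_i}-t)_+^2\Big\}.$$
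Since $\kappa y_+^2\ge2y-1/\kappa$ and $\EE\tau_{x_i}\ge2$, we have $\Phi\ge1-1/(4\kappa)$. Once we find a $3$-poll for $\Phi$, the claim follows from Lemma~\ref{lem:potential} by optimizing $\kappa$.

The minimum is attained where $F=1$. Translate the time axis so that $F(1)=1$. Each $f_i$ is positive and nonincreasing, and $f_i(t+1)\ge f_i(t)/2$. Moreover, $f$ takes at most two values on $(0,1)$. Put
$$u_i=\int_0^1f_i(t)\,dt,\qquad v_i=\int_0^1tf_i(t)\,dt,\qquad u=\sum_iu_i,\qquad v=\sum_iv_i .$$
The properties of $f_i$ give $u_i/4\le v_i\le u_i/2$ and $u_i\le F_i(1)$. Let $\pi_i=u_i/u$ and $p_i=v_i/v$, and note that $p_i\ge\pi_i/2$.

The poll uses Example~\ref{ex:third} with probability $2v$, and follows expert $i$ with probability $F_i(1)-2v\pi_i\ge0$. In the notation of the example, $z'\le(1+z)/2$. Write $F_E=\sum_{i\in E}F_i$. By \eqref{eq:third}, the error probability is at most
\begin{equation}\label{eq:binerr}
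F_E(1)-\frac v2(1-z^2)z'\le F_E(1)-\frac v2z'+\frac v4z^2(1+z).
\end{equation}

Conditioning on the first toss shows that a mistake of expert $i$ replaces $F_i(t)$ by at most $2F_i(t+1)-F_i(t)$. So for every $t$, the drop of $\Phi$ is at least
$$R(t)=\frac12\int_t^1(1-F)+\int_t^{t+1}F_E .$$
We have $R(0)=F_E(1)-\frac v2z'$ and $R'(t)=\frac12(F(t)-1)-\big(F_E(t)-F_E(t+1)\big)$. The last bracket is nonincreasing in $t$ and equals $u(1-z)/2$ at $t=0$. By \eqref{eq:binerr}, it suffices to find $t$ with
\begin{equation}\label{eq:gain}
R(t)-R(0)\ge\frac v4z^2(1+z).
\end{equation}

Suppose $z\le0$. For $0\le s\le1$ we have $F(-s)-1\le u+2\int_{1-s}^1f\le u+2su$. Hence $-R'(-s)\ge u(|z|/2-s)$. Integrating up to $s=|z|/2$ gains $uz^2/8\ge vz^2/4$, which gives \eqref{eq:gain}.

Suppose $z>0$, and let $N(t)=\frac1u\int_0^tf$. On $[0,1]$ we have $R'(t)\ge\frac u2(z-N(t))$. Integrating up to $N^{-1}(z)$ gains $\frac u2J(z)$, where now $J(z)=\int_0^zN^{-1}$ and $J(1)=v/u$. The two values of $f$ differ by a factor of at most two. So $N^{-1}(\zeta)$ is proportional to $\zeta+\rho(\zeta-\alpha)_+$ for some $\rho,\alpha\in[0,1]$. With $y=\min\{1,\alpha/z\}$,
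$$\frac{J(z)}{z^2J(1)}=\frac{1+\rho(1-y)^2}{1+\rho(1-\alpha)^2}.$$
Since $y-\alpha\le(1-z)y$,
$$(1-\alpha)^2-(1-y)^2\le(1-z)\,y(2-\alpha-y)\le(1-z)\frac{(2-\alpha)^2}4\le\frac{1-z}2\big(1+(1-\alpha)^2\big).$$
As $\rho\le1$, the ratio above is at least $(1+z)/2$. This again gives \eqref{eq:gain}.
\end{proof}

\begin{proposition}\label{prop:many}
For $n\ge4$, both $\ell(n,b)$ and $\ell_3(n,b)$ equal $D/2+O(1+\sqrt{b/\ln n})$, with an absolute implied constant.
\end{proposition}
\begin{proof}
Let $w(t)=\PP(\tau_m>t)=2^{-t}\sum_{j\le b}\binom tj$, so that $nw(D)\ge1>nw(D+1)$. Since $w(2b+1)=1/2$, we have $\Delta:=D-2b\ge1$. Put $\eta=\Delta/(4\Delta+4b)$. For integers $t\ge2b+\Delta/2$, comparison with a geometric series gives
\begin{equation}\label{eq:hazard}
1-\frac{w(t+1)}{w(t)}=\frac{\binom tb}{2\sum_{j\le b}\binom tj}\ge\frac{t-2b+1}{2(t-b+1)}\ge\eta .
\end{equation}
Hence $n\,\EE(\tau_m-D-1)_+^2\le2/\eta^2$, and Lemma~\ref{lem:binomial} gives $\ell_3\le D/2+1/\eta$.

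Now take the fair adversary that keeps experts $1$ and $2$ on opposite sides and places the others independently at random. Then $\tau>2b+1$, and the lifetimes of experts $2,\dots,n$ are independent. For $1\le j\le\Delta$, inequality \eqref{eq:hazard} gives
$$\PP(\tau\le D-j)\le(1-w(D-j))^{n-1}\le\frac2{nw(D-j)}\le2(1-\eta)^{\lfloor j/2\rfloor}.$$
Summing over $j$ shows that $\EE\tau\ge D-4/\eta$. So $\ell\ge D/2-2/\eta-1$ by Lemma~\ref{lem:fair}.

It remains to check that $\Delta=\Omega(\sqrt{b\ln n})$ for $b\ge1$. We use the standard estimate $\PP(\mathrm{Bin}(t,\frac12)\le t/2-s)\ge c_0e^{-s^2/(c_0t)}$, valid for $0\le s\le t/2$ with an absolute $c_0>0$. At $t=D+1$ it gives $1/n>c_0e^{-\Delta^2/(c_0b)}$, which suffices for $n\ge c_0^{-2}$. For smaller $n$, note that $w$ falls from $1/2$ to below $1/4$ in $\Delta$ steps, each of size $O(b^{-1/2})$.
\end{proof}

\subsection{A Fixed Number of Experts}\label{sec:fixed}

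In this subsection $n\ge4$ is fixed, implied constants depend only on $n$, and $m$ is large. Put $\sigma=m^{1/4}$. We smooth $V$ at scale $\sigma$, and then dilate it slightly to create the slack required by Theorem~\ref{thm:abstract}.

Let $W=(1+1/m)V$, and define on $\mathbb Z^n$
$$\epsilon(y)=W(y)-W(y-\one)-1,\qquad Z_S(y)=2W(y)-W(y-\one_S)-W(y-\one_{S^c})-1 .$$
By Lemma~\ref{lem:V}(c), $\epsilon\ge1/m$ and $Z_S\le2\epsilon$. By parts (a) and (b), $Z_S\ge-1$ everywhere and $Z_S\ge1/m$ at live states. The definitions also give
\begin{equation}\label{eq:second}
W(y+\one_S)-2W(y)+W(y-\one_S)=\epsilon(y+\one_S)-Z_S(y).
\end{equation}

Let $\rho(t)=(2\sigma)^{-1}\cosh^{-2}(t/\sigma)$, let $\beta$ be the uniform density on $[-\frac12,\frac12]$, and put $\omega=\rho*\beta*\beta$. For a function $g$ on $\mathbb Z^n$ and $z\in\mathbb R^n$, define
$$\tilde g(z)=\sum_{y\in\mathbb Z^n}g(y)\prod_i\omega(z_i-y_i).$$
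Since $\beta*\beta$ is the kernel of linear interpolation, $\tilde g(z)=\EE g(\hat z)$ for a random lattice point $\hat z$ with independent coordinates and mean $z$. This operation commutes with integer shifts. Put $U=\tilde W$.

\begin{lemma}\label{lem:smooth}
\begin{description}
\item[(i)] We have $\partial_iU>0$ and $\tilde\epsilon=O(\sigma^{-1/2})$. Each partial derivative of order $j\le n$ of $\tilde\epsilon$, or of $\partial_iU$, is $O(\sigma^{-j})$ times the function itself.
\item[(ii)] If $\max_iz_i\ge\sigma^2/2$, then $\tilde Z_S(z)\ge0$, and each partial derivative of $U$ of order $2\le j\le n$ at $z$ is $O(\sigma^{2-j}\tilde\epsilon(z))$.
\end{description}
\end{lemma}
\begin{proof}
We have $|\rho^{(j)}|=O(\sigma^{-j}\rho)$, and the same holds for $\rho*\beta$ and $\omega$. In particular, these three kernels and their bounded shifts agree up to constant factors. This gives the derivative bounds for $\tilde\epsilon$. Differentiating a factor $\beta$ and summing by parts replaces $W$ by a first difference. The differences in direction $i$ are nonnegative and not all zero, which gives the claims about $\partial_iU$.

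It follows that $\tilde\epsilon$ and $\partial_iU$ vary by bounded factors over distances $O(\sigma)$. For $k=\lceil\sigma\rceil$, Lemma~\ref{lem:V}(d) gives $\sum_{j=1}^k\tilde\epsilon(z+j\one)=O(\sqrt k)$. Hence $\tilde\epsilon=O(\sigma^{-1/2})$.

In (ii), $\hat z$ is dead with probability $O(e^{-\sigma})=o(1/m)$. Therefore $\tilde Z_S(z)\ge0$ and $\EE|Z_S(\hat z)|=O(\tilde\epsilon(z))$. If $T_i$ is the unit shift in coordinate $i$, then
$$2T_i(1-T_i)(1-T_j)=(1-T_iT_j)^2-(1-T_i)^2-T_i^2(1-T_j)^2 .$$
Together with \eqref{eq:second}, this writes every second difference of $W$ as a bounded combination of nearby values of $\epsilon$ and the $Z_S$. Move two derivatives onto $W$ using two factors $\beta$, and let the other $j-2$ act on the kernel. This gives the stated bound.
\end{proof}

\begin{lemma}\label{lem:dilate}
Let $A$ be a sufficiently large constant depending on $n$, and put $\theta=1-A/\sigma^2$. For large $m$, the function
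$$\Phi(x)=\theta^{-1}\big(U(\theta x+\sigma^2\one)-\sigma^2\big)$$
satisfies the hypotheses of Lemma~\ref{lem:potential} with $q=3$ and $\Phi_0=1$.
\end{lemma}
\begin{proof}
Fix a live $x$, and put $z=\theta x+\sigma^2\one$ and $\bar\epsilon=\tilde\epsilon(z)$. Lemma~\ref{lem:V}(a) and Jensen's inequality give $U(z)\ge\max_iz_i$, so $\Phi(x)\ge1$. Write $\partial_E=\sum_{i\in E}\partial_i$, and define
$$G_t(E)=\frac{U(z)-U(z-t\one_E)}t=\int_0^1\partial_EU(z-st\one_E)\,ds,\qquad Y_t(E)=G_t(E)+G_t(E^c)-1 .$$
The drop of $\Phi$ is $G_\theta(E)$. We check that $G_\theta$ satisfies Theorem~\ref{thm:abstract}. The implied constants below do not depend on $A$, provided $\theta\ge1/2$.

For $|t|\le\sigma$, Lemma~\ref{lem:smooth} gives $\frac d{dt}G_t(E)=-\frac12\partial_E^2U(z)+O(|t|\bar\epsilon/\sigma)$. Also $Y_1(E)=\tilde Z_E(z)\ge0$. Smoothing \eqref{eq:second} shows that $\partial_E^2U(z)$ and $\partial_{E^c}^2U(z)$ both equal $\bar\epsilon-Y_1(E)+O(\bar\epsilon/\sigma)$. Integrating from $1$ to $t$, we obtain
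\begin{equation}\label{eq:dilate}
Y_t(E)=t\,Y_1(E)+(1-t)\,\bar\epsilon\,\Big(1+O\Big(\frac{1+|t|}\sigma\Big)\Big).
\end{equation}

For $k=\lceil\sqrt\sigma\rceil$, Lemma~\ref{lem:V}(c) gives $U(z+k\one_E)+U(z+k\one_{E^c})\ge2U(z)+k$. That is, $Y_{-k}(E)\ge0$. So \eqref{eq:dilate} with $t=-k$ yields $Y_1(E)\le(1+O(\sigma^{-1/2}))\bar\epsilon$. Taking $t=\theta$ now gives
$$\frac A{2\sigma^2}\,\bar\epsilon\le Y_\theta(E)\le(1+O(\sigma^{-1/2}))\,\bar\epsilon .$$
Since $Y_1(\emptyset)=\bar\epsilon$, we also have $Y_\theta(\emptyset)=(1+O(1/\sigma))\bar\epsilon=O(\sigma^{-1/2})$.

The coefficient $g_I$ of $G_\theta$ is $(-\theta)^{|I|-1}$ times an average of $(\prod_{i\in I}\partial_i)U$ over points within bounded distance of $z$. So $g_i>0$, and the smoothness condition follows from Lemma~\ref{lem:smooth}. All the hypotheses thus hold with some $K=K(n)$, as soon as $A\ge4A_0$.
\end{proof}

Smoothing increases the potential, while dilation in effect shortens the budget. The last step shows that the second effect pays for the first.

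\begin{proposition}\label{prop:fixed}
For fixed $n$, we have $\ell_3(n,b)\le\ell(n,b)+O(1)$.
\end{proposition}
\begin{proof}
We may assume that $m$ is large. Let $k=\lceil\theta m+\sigma^2\rceil=\lceil m-(A-1)\sqrt m\rceil$. Then $U(k\one)=(1+1/m)\,\EE V(k\one+\xi)$, where the $\xi_i$ are independent symmetric integer variables of variance $O(\sigma^2)$. Put $N=12\max_i\xi_i^2$ and $m'=k+2N$. We claim that
\begin{equation}\label{eq:cost}
\EE V(k\one+\xi)\le k+\EE\,r(m').
\end{equation}

To see this, condition on $|\xi_1|,\dots,|\xi_n|$. Start from $m'\one$ and play $N$ fair rounds with uniformly random sets $S$. The state becomes $(k+\frac32N)\one+X$, where the $X_i$ are independent centered binomial variables. By Khintchine's inequality, $\EE|X_i|\ge\sqrt{N/12}\ge|\xi_i|$. Let the sign of $\xi_i$ copy that of $X_i$ with a suitable probability (a random sign if $X_i=0$), and be independent otherwise. In this way we can arrange $\EE[X\mid\xi]=\xi$. The vector $h=\frac32N\one+X-\xi$ is nonnegative and has conditional mean $\frac32N\one$. So Lemma~\ref{lem:V}(b,c) gives
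$$V(m'\one)\ge\frac N2+\EE V(k\one+\xi+h)\ge2N+\EE V(k\one+\xi),$$
which proves \eqref{eq:cost}.

Since $\EE N=O(\sqrt m)$, we can fix $A$ so large that
$$m'\ge m-A\sqrt m\qquad\text{and}\qquad\EE m'\le m-\sqrt m .$$
Then $\EE\sqrt{m'}\le\sqrt m-\frac12$ and $\EE\,r(m')=O(\sqrt m)$. As $U$ is increasing and $\theta^{-1}=1+O(m^{-1/2})$, inequality \eqref{eq:cost} gives $\Phi(m\one)\le m+\EE\,r(m')+O(1)$. By Lemmas~\ref{lem:fair} and~\ref{lem:dilate}, there is $C'=C'(n)$ such that for all large $m$,
\begin{equation}\label{eq:sandwich}
r(m)\le\ell_3(n,b)-b\le\EE\,r(m')+C' .
\end{equation}

Let $\psi(j)=r(j)-L\sqrt j$, where $L>\max\{2C',\sqrt n\}$. Then $\psi(j)\to-\infty$, and \eqref{eq:sandwich} gives $\psi(m)<\EE\psi(m')$ for all large $m$. Let $j^*$ maximize $\psi$ over the integers $j\ge m-A\sqrt m$. If $j^*\ge m$, then $j^*-A\sqrt{j^*}\ge m-A\sqrt m$, and the strict inequality applied at $j^*$ contradicts maximality. Hence $j^*<m$. Since $r$ is nondecreasing,
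$$\EE\,r(m')\le\psi(j^*)+L\sqrt m\le r(m)+L\Big(\sqrt m-\sqrt{m-A\sqrt m}\Big)\le r(m)+LA .$$
By \eqref{eq:sandwich} and Lemma~\ref{lem:fair}, $\ell_3(n,b)\le b+r(m)+O(1)\le\ell(n,b)+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\le3$ we have $\ell_3=\ell$. For $n\ge4$, the two bounds are Propositions~\ref{prop:many} and~\ref{prop:fixed}. By \cite{FHMM23}, $\ell(n,b)-b=\Omega(\sqrt{b\ln n}+\ln n)$ for $d=2$ and $n\ge2$, and additional choices can only help the adversary. So the ratio of regrets is $1+O(1/\ln n)$ uniformly in $b$, and it is $1+O(C_n/\sqrt b)$ for each $n$. Together these show that it tends to $1$ as $n+b\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALW06} J.~Abernethy, J.~Langford, and M.~K. Warmuth. Continuous experts and the Binning algorithm. In \emph{COLT}, 2006.

\bibitem{AWY08} J.~Abernethy, M.~K. Warmuth, and J.~Yellin. Optimal strategies from random walks. In \emph{COLT}, 2008.

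\bibitem{AHLZ24} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: the simplest optimal learner? In \emph{COLT}, 2024.

\bibitem{BCN14} L.~Becchetti, A.~Clementi, E.~Natale, F.~Pasquale, R.~Silvestri, and L.~Trevisan. Simple dynamics for plurality consensus. In \emph{SPAA}, 2014.

\bibitem{BP18} S.~Br\^anzei and Y.~Peres. Online learning with an almost perfect expert. arXiv:1807.11169, 2018.

\bibitem{CD26} J.~Calder and N.~Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035, 2026.

\bibitem{CFHHSW97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth. How to use expert advice. \emph{J. ACM}, 44(3), 1997.

\bibitem{CFHW96} N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth. On-line prediction and conversion strategies. \emph{Machine Learning}, 25, 1996.

\bibitem{CM26} Z.~Chase and I.~Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

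\bibitem{DK19} N.~Drenska and R.~V. Kohn. Prediction with expert advice: a PDE perspective. arXiv:1904.11401, 2019.

\bibitem{FHMM23} Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, 2023. arXiv:2302.13849.

\bibitem{HLM21} S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021. arXiv:2102.01646.

\bibitem{KP17} A.~R. Karlin and Y.~Peres. \emph{Game Theory, Alive}. AMS, 2017.

\bibitem{Kry97} N.~V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations. \emph{Algebra i Analiz}, 9(3), 1997.

\bibitem{LR76} T.~L. Lai and H.~Robbins. Maximally dependent random variables. \emph{PNAS}, 73(2), 1976.

\bibitem{LW94} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2), 1994.

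\bibitem{MP69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{RZ26} D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

\bibitem{SB22} E.~M. Saad and G.~Blanchard. Constant regret for sequence prediction with limited advice. arXiv:2210.02256, 2022.

\bibitem{SBCA14} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In \emph{ICML}, 2014.

\bibitem{Vovk90} V.~Vovk. Aggregating strategies. In \emph{COLT}, 1990.

\end{thebibliography}
\end{document}
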